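\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Performance Recovery by Cover-Based Distributed Observers Under a Corrected Gain Condition: A Single Lyapunov Function Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cover-based distributed observer of Xu, Liu and Shi lets each agent of an interconnected linear system estimate only some of the subsystems. Their main result states that the associated saturated control law is practically stabilizing and approximates the centralized trajectory arbitrarily well. This paper gives a short proof of that result under a corrected gain condition. A correction is unavoidable: we exhibit a two-agent system that meets the printed hypotheses and has an unstable unobservable mode. With the corrected condition, bounded initial data and a saturation level above the centralized trajectories, one Lyapunov function starts small and never increases. For the same observer and control law, this gives exponential convergence to the origin and bounds the deviation from the centralized trajectory in the uniform and $L^2$ norms. The condition can be met when each agent measures its full local state. It can also be met for single-output subsystems in observer form with lower triangular coupling and feedback blocks, a class that contains the microgrid model of the original paper.
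\end{abstract}

\section{Introduction}\label{sec1}

In a distributed observer, agents with partial measurements exchange estimates over a communication graph. Usually every agent reconstructs the whole plant state \cite{Han,Cao}, which is expensive for a large network. Designs with smaller local estimators include the spatially decomposed Kalman filter of \cite{Khan} and the $k$-hop observers of \cite{Zac}.

Xu, Liu and Shi \cite{XLS} cover the network by overlapping sets and run a high-gain observer inside each set. Their main result \cite[Theorems 3 and 4]{XLS} asserts that, for a large gain parameter $\theta$, the plant state converges to an arbitrarily small ball and remains arbitrarily close to the centralized trajectory for all time. Their argument is the only one known to us for this observer. It uses three auxiliary lemmas and four theorems. The observer is analyzed on a finite horizon, the plant is analyzed for small estimation errors, the two analyses are joined, and the trajectories are compared on three time intervals. This is the usual route to performance recovery with high-gain observers \cite{AK,Boker}; see \cite{Lesser} for quantitative bounds in the centralized setting.

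This paper asks whether one estimate can replace these stages. The first obstacle is that the statement in \cite{XLS} is false as printed, because observable subsystems can form an unobservable network. Its hypotheses must therefore be strengthened. We keep the observer, the control law and the conclusions, and we replace one gain inequality.

The second obstacle is peaking: the scaled estimation error starts at order $\theta^{n-1}$. Following Esfandiari and Khalil \cite{EK}, saturation protects the plant from this transient. Teel and Praly \cite{TP94,TP95} showed, for semiglobal stabilization, that the transient can then be absorbed by the logarithm of the observer's Lyapunov function. We borrow their device and combine it with the \emph{difference} of the two trajectories, which is zero initially. A small multiple of the centralized Lyapunov function absorbs the model mismatch of the observer.

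The contributions are as follows. First, we give a counterexample to the printed statement (Proposition \ref{prop1}). Second, under the corrected gain condition, with bounded initial data and a sufficient saturation level, we derive stability and performance recovery from one differential inequality (Theorem \ref{thm1}). No result of \cite{XLS} is used in the proof. Finally, we give gains that meet the condition for full local measurements and for triangular single-output networks (Corollary \ref{cor1}).

Section \ref{sec2} states the problem, and Section \ref{sec3} describes the observer and its gains. Section \ref{sec4} contains the proof. Section \ref{sec5} treats the microgrid model, and Section \ref{sec6} gives the conclusions.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_\infty$ is the maximum norm of a vector. We write $\sym\{X\}=X+X^T$, and $\bar\sigma$, $\underline\sigma$ for the extreme eigenvalues of a symmetric matrix. The unit vectors of $\mathbb{R}^n$ are $\ee_1,\ldots,\ee_n$, and $S=\sum_{k<n}\ee_k\ee_{k+1}^T$. We fix $h\in\mathbb{R}^n$ such that $F=S-h\ee_1^T$ is Hurwitz. The map $\sat$ clips each coordinate to $[-\mathcal{M},\mathcal{M}]$. Positive constants $c,c_0,c_1,\ldots$ may depend on the network, but not on $\theta$, on time, or on the initial data within the set $\mathcal{X}$ below. The value of $c$ may change from line to line.

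\section{Problem formulation}\label{sec2}

\subsection{System and objectives}

The plant consists of $N$ subsystems
\begin{align}\label{plant}
\dot x_i=A_{ii}x_i+\sum_{j\in\mathcal{N}_i}A_{ij}x_j+B_iu_i,\qquad y_i=C_ix_i,
\end{align}
where $x_i\in\mathbb{R}^n$ and $\mathcal{N}_i=\{j\neq i: A_{ij}\neq0\}$. Put $\mathcal{N}_i^+=\mathcal{N}_i\cup\{i\}$, $A=[A_{ij}]$, $B=\diag\{B_i\}$ and $x=\col\{x_i\}$. The agents communicate over an undirected graph with adjacency matrix $[\alpha_{ij}]$.

Let $x_c$ be the trajectory under a centralized law $u=Kx$. Let $x_r$ be the trajectory from the same initial state under the distributed law of Section \ref{sec3}. We want to show that, for any $\varepsilon>0$ and all sufficiently large $\theta$,

1) $x_r(t)$ converges to the ball of radius $\varepsilon$ about the origin;

2) $\|x_r(t)-x_c(t)\|<\varepsilon$ for all $t\geq0$.

These are the conclusions of \cite[Theorems 3 and 4]{XLS}.

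\subsection{Standing assumptions}

A cover is a finite family of sets $\mathcal{O}_p\subset\{1,\ldots,N\}$. As in \cite{XLS}, $\mathcal{O}(\mathscr{P}_i)$ is the union of the cover sets that contain $i$.

\begin{assum}\label{as1}
The matrix $A+BK$ is Hurwitz, and $K_{ij}=0$ for $j\notin\mathcal{N}_i^+$.
\end{assum}
\begin{assum}\label{as2}
Every $\mathcal{O}_p$ induces a connected communication subgraph, and $\mathcal{N}_i^+\subset\mathcal{O}(\mathscr{P}_i)$ for every $i$.
\end{assum}
\begin{assum}\label{as3}
The initial states of plant and observer range over a fixed bounded set $\mathcal{X}$. The saturation level is a constant $\mathcal{M}>\mathcal{M}_0$, where $\mathcal{M}_0=\sup_{\mathcal{X}}\sup_{t\geq0}\|x_c(t)\|_\infty$.
\end{assum}

\begin{rem}
These assumptions record the design choices of \cite{XLS}. Its benchmark is a gain as in Assumption \ref{as1}. Its algorithm returns a cover as in Assumption \ref{as2}, once any uncovered agent is given a singleton set. Its proof of Theorem 3 takes $\mathcal{M}$ above a bound on the plant state. That paper also assumes that $(A,B)$ is controllable, that each $(C_i,A_{ii})$ is observable, and that the communication graph is connected. We do not need these properties once the gains and the cover are given.
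\end{rem}

\section{The cover-based distributed observer}\label{sec3}

\subsection{Observer and control law}

For $l,i\in\mathcal{O}_p$, agent $l$ keeps an estimate $\hat x_{li}^{(p)}$ of $x_i$. Let $\bar x_{li}$ be the average of these estimates over all $p$ with $l,i\in\mathcal{O}_p$. The input applied to the plant is
\begin{align}\label{control}
u_i=\bar u_i=\sum_{j\in\mathcal{N}_i^+}K_{ij}\sat(\bar x_{ij}).
\end{align}
Put $\mathcal{N}_{li}=\mathcal{N}_i\cap\mathcal{O}(\mathscr{P}_l)$, so that $\mathcal{N}_{ii}=\mathcal{N}_i$. The observers use the inputs
\begin{align*}
\hat u_{ii}=\sum_{j\in\mathcal{N}_i^+}K_{ij}\bar x_{ij},\qquad
\hat u_{li}=\sum_{j\in\mathcal{N}_{li}}K_{ij}\bar x_{lj}\quad(l\neq i).
\end{align*}
For $\theta\geq1$ and $\gamma>0$, set
\begin{align*}
\Gamma=\diag\{\theta^{n-1},\ldots,\theta,1\},\qquad g=\gamma\theta^{n-1}.
\end{align*}
The observer of \cite{XLS} is, with $l\neq i$,
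\begin{align}
\dot{\hat x}_{ii}^{(p)}={}&A_{ii}\hat x_{ii}^{(p)}+\sum_{j\in\mathcal{N}_i}A_{ij}\bar x_{ij}+B_i\hat u_{ii}\notag\\
&+\theta^{n-1}\Gamma^{-1}\bar H_i\big(y_i-C_i\hat x_{ii}^{(p)}\big)\notag\\
&+g\Gamma^{-1}P_i^{-1}\Gamma\sum_{j\in\mathcal{O}_p}\alpha_{ij}\big(\hat x_{ji}^{(p)}-\hat x_{ii}^{(p)}\big),\label{obs1}\\
\dot{\hat x}_{li}^{(p)}={}&A_{ii}\hat x_{li}^{(p)}+\sum_{j\in\mathcal{N}_{li}}A_{ij}\bar x_{lj}+B_i\hat u_{li}\notag\\
&+g\sum_{j\in\mathcal{O}_p}\alpha_{lj}\big(\hat x_{ji}^{(p)}-\hat x_{li}^{(p)}\big).\label{obs2}
\end{align}
We have resolved two misprints in the way that the error equations of \cite{XLS} require: its undefined $\Gamma_\epsilon$ is $\Gamma^{-1}$, and the weight in (\ref{obs2}) is $\alpha_{lj}$. The closed loop is globally Lipschitz, so its solutions are unique and exist for all time.

\subsection{Gain conditions}

Let $\mathcal{L}_p$ be the Laplacian of the subgraph on $\mathcal{O}_p$. For $i\in\mathcal{O}_p$, the nonnegative form $\xi^T\mathcal{L}_p\xi+\xi_i^2$ vanishes only if $\xi$ is constant and $\xi_i=0$. Hence, as is well known \cite{Hong}, there is a largest $\underline\lambda>0$ with
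\begin{align}\label{pin}
\xi^T\mathcal{L}_p\xi+\xi_i^2\geq\underline\lambda\|\xi\|^2\quad\text{for all }p,\ i\in\mathcal{O}_p,\ \xi.
\end{align}
Write $\bar A_{ii}=\theta^{1-n}\Gamma A_{ii}\Gamma^{-1}$, $\bar C_i=C_i\Gamma^{-1}$ and $\lambda_P=\max_i\bar\sigma(P_i)$. The gains $\gamma$, $\bar H_i$, $P_i$ may depend on $\theta$. The conditions imposed in \cite[Theorem 1]{XLS} are:

\textbf{(G1)} $\bar A_{ii}-\bar H_i\bar C_i$ is Hurwitz.

\textbf{(G2)} $P_i$ is the symmetric positive definite solution of $\sym\{P_i(\bar A_{ii}-\bar H_i\bar C_i)\}=-2\gamma I$.

\textbf{(G3)} $2g\underline\lambda>\max_i\bar\sigma(\sym\{A_{ii}\})+c_0\lambda_P$, where $c_0$ is a specific constant determined by $A$, $B$, $K$ and the cover.

Let $\mathcal{G}$ be the collection of the coupling blocks $A_{ij}$, $j\neq i$, and the feedback blocks $B_iK_{ij}$. Put $\Lambda=1+\lambda_P$ and
\begin{align}\label{delta}
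\delta=\frac1g\Big[\Lambda\ln\theta+\max_{G\in\mathcal{G}}\big(\lambda_P\|\Gamma G\Gamma^{-1}\|+\|\Gamma G\|\big)\Big].
\end{align}
We replace (G3) by the following condition.

\textbf{(G3$'$)} $\delta\to0$ as $\theta\to\infty$, and there is a constant $\lambda_0\in[0,\underline\lambda)$ with $\max_i\bar\sigma(\sym\{\bar A_{ii}\})\leq2\gamma\lambda_0$ for all large $\theta$.

\begin{rem}\label{rem2}
Like (G3), this asks $g$ to dominate the other terms of the error dynamics, but it measures them after scaling by $\Gamma$. Since $\|\bar A_{ii}\|\leq\|A_{ii}\|$, its second part holds whenever $\gamma\geq\gamma_0$ for a constant $\gamma_0>\max_i\|A_{ii}\|/\underline\lambda$. The proof in \cite{XLS} treats $\lambda_P$ as a constant, and it omits the factor $\Gamma$ in front of the coupling and input terms when it differentiates its Lyapunov function. If $\lambda_P$ and the matrices $\Gamma G$ are indeed bounded, $n\geq2$ and $\gamma\geq\gamma_0$, then (G3$'$) holds automatically.
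\end{rem}

\subsection{An example showing that a correction is needed}

\begin{prop}\label{prop1}
Let $1\leq a<b\leq n$. Consider two communicating agents with the single cover set $\{1,2\}$, and let
\begin{align*}
&A_{11}=A_{22}=S-2I,\qquad B_i=I,\qquad C_i=\ee_1^T,\\
&A_{12}=A_{21}=2I+\ee_n\ee_n^T-\ee_a\ee_b^T.
\end{align*}
Then $(A,B)$ is controllable and each $(C_i,A_{ii})$ is observable. Take any stabilizing $K$ and $\bar H_i=\theta h$. Conditions (G1)--(G3) hold for all $\theta\geq1$ if $\gamma$ is a small constant, and for all $\gamma>0$ if $\theta$ is large. Nevertheless, there is an initial condition from which $x_r$ is unbounded for every choice of the gains and of $\mathcal{M}$.
\end{prop}
\begin{IEEEproof}
Controllability and local observability are immediate. Since $\Gamma S\Gamma^{-1}=\theta S$, the choices $C_i=\ee_1^T$ and $\bar H_i=\theta h$ give, for any $A_{ii}$,
\begin{align}\label{scaled}
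\bar A_{ii}-\bar H_i\bar C_i=\theta^{2-n}\big(F+\theta^{-1}\Gamma(A_{ii}-S)\Gamma^{-1}\big).
\end{align}
Here this is the Hurwitz matrix $\theta^{2-n}(F-2\theta^{-1}I)$, and
\begin{align*}
P_i=2\gamma\theta^{n-2}\int_0^\infty e^{-4t/\theta}e^{F^Tt}e^{Ft}\,dt.
\end{align*}
Thus $\lambda_P\leq c\gamma\theta^{n-2}$. As $\bar\sigma(\sym\{A_{ii}\})\leq-2$, condition (G3) follows from $\gamma\theta^{n-2}(c_0c-2\underline\lambda\theta)<2$, which holds in both stated ranges.

Let $v=\ee_{a+1}+\cdots+\ee_n$. Then $C_iv=0$ and $(A_{11}+A_{12})v=v$. Hence $x_1=x_2=e^tv$, with all estimates and inputs zero, solves the closed loop.
\end{IEEEproof}

The growing mode is unobservable, so no other output feedback stabilizes this plant either.

\section{Performance of the distributed control law}\label{sec4}

In Subsections \ref{sec4.1} and \ref{sec4.2}, Assumptions \ref{as1}--\ref{as3} and (G3$'$) are in force, and (G1), (G2) hold for all large $\theta$. We write $x=x_r$.

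\subsection{Dissipation of the estimation error}\label{sec4.1}

Let $\eta$ stack all the scaled errors $\eta_{li}^{(p)}=\Gamma(\hat x_{li}^{(p)}-x_i)$. The vector $\Gamma(\bar x_{lj}-x_j)$ is an average of blocks of $\eta$, so
\begin{align}\label{avg}
\|\bar x_{lj}-x_j\|\leq\|\Gamma(\bar x_{lj}-x_j)\|\leq\|\eta\|.
\end{align}
If $\|x\|_\infty\leq\mathcal{M}$, each coordinate of $\sat(\bar x_{ij})$ lies between the corresponding coordinates of $x_j$ and $\bar x_{ij}$. Since $\Gamma$ is diagonal, we then have
\begin{align}
\|\Gamma(\bar x_{ij}-\sat(\bar x_{ij}))\|&\leq\|\eta\|,\label{sat1}\\
\|\sat(\bar x_{ij})-x_j\|&\leq\min\{\|\eta\|,2\sqrt n\mathcal{M}\}.\label{sat2}
\end{align}
We use the quadratic form of \cite{XLS}, with every error scaled:
\begin{align*}
V=\sum_p\sum_{i\in\mathcal{O}_p}\Big((\eta_{ii}^{(p)})^TP_i\eta_{ii}^{(p)}+\sum_{l\in\mathcal{O}_p\setminus\{i\}}\|\eta_{li}^{(p)}\|^2\Big).
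\end{align*}
It is positive definite, and $V\leq\Lambda\|\eta\|^2$. Put $\mu=\underline\lambda-\lambda_0>0$.

\begin{lem}\label{lem1}
There is $c_1$ such that, for all large $\theta$ and whenever $\|x\|_\infty\leq\mathcal{M}$,
\begin{align}\label{diss}
\dot V/g\leq-\mu\|\eta\|^2+c_1\delta^2\|x\|^2.
\end{align}
\end{lem}
\begin{IEEEproof}
Fix $p$ and $i\in\mathcal{O}_p$, and omit the superscript. Subtracting (\ref{plant}) from (\ref{obs1}) and (\ref{obs2}) gives
\begin{align*}
\dot\eta_{ii}={}&\theta^{n-1}(\bar A_{ii}-\bar H_i\bar C_i)\eta_{ii}+\Gamma d_{ii}\\
&+gP_i^{-1}\sum_{j\in\mathcal{O}_p}\alpha_{ij}(\eta_{ji}-\eta_{ii}),\\
\dot\eta_{li}={}&\theta^{n-1}\bar A_{ii}\eta_{li}+\Gamma d_{li}+g\sum_{j\in\mathcal{O}_p}\alpha_{lj}(\eta_{ji}-\eta_{li}),
\end{align*}
where $l\neq i$ and
\begin{align*}
d_{ii}={}&\sum_{j\in\mathcal{N}_i}A_{ij}(\bar x_{ij}-x_j)+\sum_{j\in\mathcal{N}_i^+}B_iK_{ij}(\bar x_{ij}-\sat(\bar x_{ij})),\\
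d_{li}={}&\sum_{j\in\mathcal{N}_{li}}A_{ij}\bar x_{lj}-\sum_{j\in\mathcal{N}_i}A_{ij}x_j+B_i(\hat u_{li}-\bar u_i).
\end{align*}
Both are sums of a fixed number of terms $Gw$ with $G\in\mathcal{G}$. By (\ref{avg})--(\ref{sat2}), we have $\|\Gamma w\|\leq\|\eta\|$ in $d_{ii}$, and $\|w\|\leq\|\eta\|+\|x\|$ in $d_{li}$. Definition (\ref{delta}) therefore gives
\begin{align}\label{mis}
\|P_i\Gamma d_{ii}\|\leq cg\delta\|\eta\|,\quad \|\Gamma d_{li}\|\leq cg\delta(\|\eta\|+\|x\|).
\end{align}

Let $\eta_{\star i}=\col\{\eta_{li},\,l\in\mathcal{O}_p\}$. In $\dot V$ the weight $P_i$ cancels $P_i^{-1}$. By (G2) and (\ref{pin}), the consensus terms and the first term of $\dot\eta_{ii}$ contribute
\begin{align*}
-2g\big(\eta_{\star i}^T(\mathcal{L}_p\otimes I)\eta_{\star i}+\|\eta_{ii}\|^2\big)\leq-2g\underline\lambda\|\eta_{\star i}\|^2.
\end{align*}
By (G3$'$), the terms $\theta^{n-1}\bar A_{ii}\eta_{li}$ contribute at most $2g\lambda_0\|\eta_{\star i}\|^2$. Summing over $p$ and $i$ and using (\ref{mis}), we obtain
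\begin{align*}
\dot V/g\leq-2\mu\|\eta\|^2+c\delta\|\eta\|^2+c\delta\|\eta\|\|x\|.
\end{align*}
For large $\theta$ we have $c\delta\leq\mu/2$. The last term is at most $\frac\mu2\|\eta\|^2+\frac{c^2\delta^2}{2\mu}\|x\|^2$, and (\ref{diss}) follows.
\end{IEEEproof}

\subsection{Stability and performance recovery}\label{sec4.2}

\begin{thm}\label{thm1}
Consider the closed loop (\ref{plant})--(\ref{obs2}) under Assumptions \ref{as1}--\ref{as3}. Suppose that (G1) and (G2) hold for all large $\theta$, and that (G3$'$) holds. Then there are $\theta_0$ and $c$ such that, for all $\theta\geq\theta_0$ and all initial data in $\mathcal{X}$,

1) $x_r$ and all estimation errors tend to zero exponentially;

2) the deviation $z=x_r-x_c$ satisfies
\begin{align}\label{main}
\sup_{t\geq0}\|z(t)\|^2+\int_0^\infty\|z(t)\|^2dt\leq c\,\delta.
\end{align}
Since $\delta\to0$, both objectives of Section \ref{sec2} are achieved.
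\end{thm}
\begin{IEEEproof}
Let $Q=Q^T>0$ solve $\sym\{Q(A+BK)\}=-2I$. With a constant $k>0$ chosen below, define
\begin{align}\label{U}
U=z^TQz+\delta\,x_c^TQx_c+\frac{k\Lambda}{g}\ln\Big(1+\frac V\Lambda\Big).
\end{align}
We have $z(0)=0$ and $V(0)/\Lambda\leq\|\eta(0)\|^2\leq c\theta^{2n-2}$. Hence, for $\theta\geq2$,
\begin{align}\label{U0}
U(0)\leq c\delta+c\,\frac{\Lambda\ln\theta}{g}\leq c_2\delta.
\end{align}

Suppose that $\|x\|_\infty\leq\mathcal{M}$, and put $\phi=\|\eta\|^2/(1+\|\eta\|^2)$. The deviation obeys $\dot z=(A+BK)z+B(\bar u-Kx)$, where $\bar u=\col\{\bar u_i\}$. By (\ref{sat2}) and $\min\{\|\eta\|^2,1\}\leq2\phi$, we have $\|QB(\bar u-Kx)\|^2\leq c_3\phi$. Therefore
\begin{align*}
\frac{d}{dt}z^TQz\leq-\|z\|^2+c_3\phi,\qquad \frac{d}{dt}x_c^TQx_c=-2\|x_c\|^2.
\end{align*}
Since $1\leq1+V/\Lambda\leq1+\|\eta\|^2$, Lemma \ref{lem1} gives
\begin{align*}
\frac{d}{dt}\,\frac\Lambda g\ln\Big(1+\frac V\Lambda\Big)=\frac{\dot V/g}{1+V/\Lambda}\leq-\mu\phi+c_1\delta^2\|x\|^2.
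\end{align*}
Choose $k=(c_3+1)/\mu$, and take $\theta$ so large that $\delta\leq1/2$ and $2kc_1\delta\leq1$. Using $\|x\|^2\leq2\|z\|^2+2\|x_c\|^2$, we obtain
\begin{align}\label{Udot}
\dot U\leq-\tfrac12\|z\|^2-\delta\|x_c\|^2-\phi.
\end{align}

Initially $\|x\|_\infty\leq\mathcal{M}_0<\mathcal{M}$. If $\|x\|_\infty$ first reached $\mathcal{M}$ at a time $T$, then (\ref{U0}) and (\ref{Udot}) would give
\begin{align*}
\underline\sigma(Q)(\mathcal{M}-\mathcal{M}_0)^2\leq\underline\sigma(Q)\|z(T)\|^2\leq U(T)\leq c_2\delta,
\end{align*}
which fails for large $\theta$. So (\ref{Udot}) holds for all $t\geq0$. Integrating it gives $\underline\sigma(Q)\|z(t)\|^2+\frac12\int_0^t\|z\|^2\leq c_2\delta$, which proves 2).

Now fix $\theta$. The set $\{U\leq c_2\delta\}$ is bounded in $(z,x_c,\eta)$. On this set, $U$ and the negative of the right side of (\ref{Udot}) both lie between positive multiples of $\|z\|^2+\|x_c\|^2+\|\eta\|^2$. That sum therefore decays exponentially, which proves 1).
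\end{IEEEproof}

\begin{rem}
Inequality (\ref{Udot}) is valid during the peaking transient as well as after it. Saturation limits the effect of $\eta$ on the plant to a multiple of $\phi$, and the logarithm dissipates a multiple of the same $\phi$. This removes the finite-horizon input bounds, the joining of two invariant sets, the three time intervals and the continuous dependence theorem used in \cite{XLS}. The model mismatch in (\ref{mis}) vanishes at the origin, which is why the convergence is exact.
\end{rem}

\subsection{Choice of the gains}\label{sec4.3}

\begin{cor}\label{cor1}
Under Assumptions \ref{as1}--\ref{as3}, and with $P_i$ given by (G2), Theorem \ref{thm1} applies with $\delta=O(\theta^{-1}\ln\theta)$ in each of the following cases.

a) Every $C_i$ has full column rank, $\gamma\geq\theta$, and $\bar H_i$ solves $\bar H_i\bar C_i=\bar A_{ii}+\theta I$. The couplings are arbitrary.

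b) $n\geq2$, $C_i=\ee_1^T$, and all $A_{ii}-S$ and all $G\in\mathcal{G}$ are lower triangular. The gains are $\bar H_i=\theta h$ and $\gamma\geq\theta$.

c) The plant and $\bar H_i$ are as in b), each $G\in\mathcal{G}$ vanishes outside its last row, and $\gamma\geq\gamma_0$ with $\gamma_0$ as in Remark \ref{rem2}.
\end{cor}
\begin{IEEEproof}
The second part of (G3$'$) holds by Remark \ref{rem2}, and $1/g=O(1/\theta)$ in all cases. Also $\|\Gamma G\|/g=O(1/\theta)$, because $\|\Gamma G\|/g\leq\|G\|/\gamma$ in a) and b), and $\Gamma G=G$ in c).

In a), $\bar A_{ii}-\bar H_i\bar C_i=-\theta I$ and $P_i=(\gamma/\theta)I$. So $\lambda_P/g=\theta^{-n}$, while $\|\Gamma G\Gamma^{-1}\|\leq\theta^{n-1}\|G\|$.

In b) and c), note that $\Gamma X\Gamma^{-1}$ is bounded in $\theta\geq1$ for each lower triangular $X$. Thus the matrix (\ref{scaled}) equals $\theta^{2-n}(F+O(1/\theta))$ and is Hurwitz for large $\theta$. Moreover, $P_i/(\gamma\theta^{n-2})$ tends to the solution $P$ of $\sym\{PF\}=-2I$. So $\lambda_P/g=O(1/\theta)$, while $\|\Gamma G\Gamma^{-1}\|=O(1)$.

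Substitution in (\ref{delta}) completes the proof.
\end{IEEEproof}

\begin{rem}
No position above the diagonal can be added to the pattern allowed for the couplings in b). Indeed, take $K=-\kappa I$ with $\kappa>\|A\|$ in Proposition \ref{prop1}. That system departs from b) only in the $(a,b)$ entry of $A_{12}=A_{21}$. We do not claim that (G3$'$) is necessary for each individual plant.
\end{rem}

\section{Application to the microgrid model}\label{sec5}

The linearized droop-control model simulated in \cite{XLS} has
\begin{align*}
A_{ii}=\begin{bmatrix}0&1\\ \ast&\ast\end{bmatrix},\quad
A_{ij}=\begin{bmatrix}0&0\\ \ast&0\end{bmatrix},\quad
B_i=\ee_2,\quad C_i=\ee_1^T,
\end{align*}
where the starred entries depend on the physical parameters. It falls under Corollary \ref{cor1}c) for all values of these entries and any $N$. One may take $\bar H_i=\theta[2\ \ 1]^T$, together with either a large constant $\gamma$ or the value $\gamma=100\theta^2$ used in \cite{XLS}. Under Assumptions \ref{as1}--\ref{as3} and for large $\theta$, the state then converges exponentially to zero, and
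\begin{align*}
\sup_{t\geq0}\|x_r(t)-x_c(t)\|+\|x_r-x_c\|_{L^2}=O\Big(\sqrt{\theta^{-1}\ln\theta}\Big).
\end{align*}
In particular, the index $\int\|x_r\|^2dt$ tends to its centralized value on any horizon, finite or infinite. This convergence was observed numerically in \cite{XLS}.

\section{Conclusions}\label{sec6}

The stability and recovery theorems of \cite{XLS} fail under their printed hypotheses. They hold, for bounded initial data and a sufficient saturation level, once (G3) is replaced by (G3$'$). Both then follow from the decrease of the single function (\ref{U}), which also gives exponential convergence and the bound (\ref{main}). We have not addressed whether a different observer of small local dimension can recover centralized performance for every observable network.

\end{document}
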